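# Smooth regions and generic chattering in elliptic optimal control with BV functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the Poisson equation in dimension $n\le3$, where the cost consists of a tracking term and $\alpha$ times the total variation of the control. Several error estimates and linear convergence results for such problems presuppose a piecewise constant optimal control. We show that smooth desired states $y_d$ and small $\alpha$ lead to a different structure. Near every closed level surface of $f=-\Delta y_d$ that carries no critical point, the optimal control is $C^\infty$, has nonvanishing gradient, and admits an expansion in $\alpha$ to all orders. No source condition is needed. If $f$ has a strict interior local extremum, then for each small $\alpha$ an open and dense subset of a $C^3$-neighbourhood of $y_d$ produces chattering: infinitely many nested jump surfaces, whose distances and heights decay with the ratio $0.3194\ldots$. If the Hessian of $f$ at a critical point is close to a nonzero multiple of the identity, then $y_d$ itself produces chattering for all small $\alpha$.

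## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded Lipschitz domain, let $\alpha>0$ and $y_d\in L^2(\Omega)$. Our subject is the problem

$$\min_{u\in BV(\Omega)}J(u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha|Du|(\Omega),\qquad -\Delta y=u,\quad y\in H^1_0(\Omega).\tag{$P$}$$

We write $\bar u$ or $\bar u_\alpha$ for its solution and set $f:=-\Delta y_d$.

The starting point is the work of Herberg and Hinze [11]. For $n=1$ they prove first order convergence of a mixed variational discretization, assuming that the adjoint state has finitely many roots, all simple. Related assumptions underlie the second order estimates in [10] and the linear convergence of the algorithms in [17] and, for $n=2$, in [7]. Each of them forces $\bar u$ to be piecewise constant with finitely many pieces. We ask what $\bar u$ looks like when $y_d$ is smooth and $\alpha$ is small.

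The answer involves two notions. A *closed hypersurface* is compact, connected and without boundary; for $n=1$ it is a point. A *ramp surface* of $u$ is a closed level hypersurface near which $u$ is $C^1$ with $\nabla u\ne0$. Let
$$\rho:=\tfrac12\Big(1+\sqrt6-\sqrt{3+2\sqrt6}\Big)=0.3194\ldots,\qquad \rho+\rho^{-1}=1+\sqrt6 .$$
We say that $u$ *chatters* at a closed hypersurface $\Gamma$ if near $\Gamma$ there is a $C^3$ function $\tau$ with $\nabla\tau\neq0$ and $\Gamma=\{\tau=0\}$ such that:

- in $\{\tau<0\}$, $u$ is a $C^1$ function of $\tau$, and $|\nabla u|$ is bounded away from zero;
- in $\{\tau>0\}$, $u=c_0+\sum_{k\ge1}c_k1_{\{\tau>t_k\}}$ with $t_k\downarrow0$, $t_{k+1}/t_k\to\rho$ and $c_{k+1}/c_k\to\rho$.

We prove the following.

1. Near each closed level surface of $f$ on which $\nabla f\ne0$, and around which $f$ is smooth, $\bar u_\alpha$ is smooth for all small $\alpha$ and consists of ramp surfaces (Theorem 9). In every $C^m$ norm,
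$$\bar u_\alpha=f+\alpha\,\Delta^2\operatorname{div}\frac{\nabla f}{|\nabla f|}+O(\alpha^2).$$
Elsewhere $y_d$ may be an arbitrary $L^2$ function. For $n=2$, one nondegenerate saddle point destroys this conclusion along its entire compact level curve (Proposition 10).
2. If $y_d$ is smooth, $f$ has a strict interior local extremum and $\alpha$ is small, then chattering occurs on an open and dense subset of a $C^3$-neighbourhood of $y_d$. The neighbourhood depends on $\alpha$ (Theorem 11).
3. If $f$ has a nondegenerate extremum with nearly isotropic Hessian, then $\bar u_\alpha$ chatters for all small $\alpha$ (Theorem 12). For $n=1$ every nondegenerate critical point qualifies.

We do not treat level sets that reach $\partial\Omega$. We do not know whether the second statement holds in the $C^\infty$ topology, or the third for every definite Hessian.

Let us comment on related work. With finitely many observations, total variation regularization has piecewise constant solutions [2, 4]. Stability of this structure under a nondegeneracy condition is proved in [8], by a perturbation analysis of prescribed curvature problems. Under a source condition, level sets converge in the Hausdorff sense as $\alpha\to0$ [12]. In denoising, continuous data create no jumps [6].

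Chattering is classical for ordinary differential equations [19], where Kupka [13] proved its stability. For distributed parameter problems see [20]. The ratio $\rho$ and the self-similar profile in Lemma 6 are those of Robbins' example of a third order state constraint [16]. We also borrow three devices: foliations near a degenerate stable surface from geometry (see e.g. [3]), the energy method for compact supports [1], and the passage from density estimates to $L^\infty$ bounds [5]. The main new steps are a localization of the optimality system along level sets (Lemma 2) and a perturbation which makes the end of a ramp chatter (Theorem 11).

Section 2 derives a local form of the optimality system and interior estimates. Section 3 constructs, in every dimension $n\le 3$, a counterpart of the scalar multiplier $\bar\Phi$ of [10, 11]. Section 4 contains the main results, and Section 5 their consequences for numerical methods.

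## 2 Continuous optimality system

By the direct method and strict convexity, $(P)$ has a unique solution $\bar u$, with state $\bar y$. Let $\bar p\in H_0^1(\Omega)$ solve $-\Delta\bar p=\bar y-y_d$ and put $q:=-\bar p/\alpha$. Optimality means that $(q,v)_{L^2}\le|Dv|(\Omega)$ for all $v\in BV(\Omega)$, with equality for $\bar u$.

The Hahn–Banach theorem gives a field $z$ with $|z|\le1$ and $(q,v)_{L^2}=\int z\cdot\nabla v$ for $v\in W^{1,1}(\Omega)$. For $n=1$ we have $z=\bar\Phi/\alpha$, where $\bar\Phi'=\bar p$ and $\bar\Phi=0$ on $\partial\Omega$. By strict approximation,

$$\int v\,(\eta q-z\cdot\nabla\eta)\,dx\le\int\eta\,d|Dv|\qquad\text{for }v\in BV,\ 0\le\eta\in C^1.\tag1$$

Adding (1) for $\eta$ and $1-\eta$, where $0\le\eta\le1$, shows that equality holds for $v=\bar u$.

Inequality (1) holds for compactly supported $\eta$ whenever $|z|\le1$ and $q=-\operatorname{div}z$ is locally bounded. The difference of its two sides is then a nonnegative measure, which we call the *defect* of $v$. A function, or a set, is *calibrated* if its defect vanishes.

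A *local solution* in an open set $D$, with data $(f,\alpha)$, is a triple $(u,q,z)\in BV_{loc}\times H^2_{loc}\times L^\infty$ with

$$u+\alpha\Delta^2q=f,\qquad q=-\operatorname{div}z,\qquad|z|\le1,\qquad u\text{ calibrated}.\tag2$$

Thus $(\bar u,q,z)$ is a local solution. We write $\kappa(v):=-\operatorname{div}(\nabla v/|\nabla v|)$. For $\alpha=0$ we only admit the triple $(f,\kappa(f),\nabla f/|\nabla f|)$, with $f$ smooth and $\nabla f\neq0$.

For $\ell,h>0$, evaluation of

$$\big((u-c)/h,\ \ell q,\ z\big)\quad\text{at }x_0+\ell x\tag3$$

gives a local solution with data $\big((f(x_0+\ell\,\cdot)-c)/h,\ \alpha h^{-1}\ell^{-5}\big)$.

We use the following standard facts. By *level sets* of $u$ we mean the sets $\{u>s\}$ and $\{u\ge s\}$.

**(F1)** Being calibrated passes to $L^1_{loc}$ limits, also if $q$ converges locally uniformly and $z$ weakly\*. This is lower semicontinuity. By the coarea formula, all level sets of a calibrated function are therefore calibrated. Unions and intersections of two calibrated sets are calibrated, by submodularity of the perimeter.

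**(F2)** A calibrated set $E$ locally minimizes $\operatorname{Per}(E)-\int_Eq$. So the theory of almost minimal boundaries applies [15, Chapters 21, 26–28]; for $n=1$ its conclusions are elementary. The boundary $\partial E$ is a $C^{1,\beta}$ hypersurface with mean curvature $q$. Density estimates hold at its points, with constants depending only on $\|q\|_\infty$. Sequences of such sets with bounded $q$ are precompact in $L^1_{loc}$, and convergence in $L^1_{loc}$ implies local $C^1$ convergence of the boundaries.

### 2.1 Interior estimates

We record two elementary inequalities for $\pi=-\operatorname{div}\zeta\in H^2_{loc}$. If $\chi$ is a cutoff function with $|D^i\chi|\le C\delta^{-i}$ and $\delta\le1$, then, with norms over $\operatorname{supp}\chi$,

$$\|\chi\pi\|_{H^2}^2\le C\Big(\int\Delta\pi\,\Delta(\chi^2\pi)+C\delta^{-2}\|\pi\|_{H^2}\|\pi\|_{H^1}+C\delta^{-4}\|\pi\|_{H^1}^2\Big).\tag4$$

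If $B^\varepsilon$ is the $\varepsilon$-neighbourhood of $B$ and $\varepsilon\le1$, mollification gives

$$\|\pi\|_{H^1(B)}\le C\varepsilon\|\pi\|_{H^2(B^\varepsilon)}+C\varepsilon^{-2}\|\zeta\|_{L^2(B^\varepsilon)}.\tag5$$

**Lemma 1.** *Let $(u,q,z)$ be a local solution in $D$ with $\alpha>0$. Let $D'\Subset D$, $r<\infty$ and $\gamma<1$.*

*(a) If $f$ is bounded, then $\|u\|_{L^\infty(D')}+|Du|(D')+\|q\|_{W^{4,r}(D')}\le C$, where $C$ depends only on $D,D',r,\alpha$ and $\|f\|_\infty$.*

*(b) If $f$ is Lipschitz and $\alpha$ is small, then $\|u-f\|_{L^\infty(D')}\le C\alpha^{1/6}$ and $\|q\|_{C^{3,\gamma}(D')}\le C\alpha^{-1}$, where $C$ depends neither on $\alpha$ nor on the solution.*

*Proof.* By (3) it suffices to prove (a) for $\alpha=1$, $D=B_5$ and $D'=B_{1/2}$. Part (b) then follows with $\ell=h=\alpha^{1/6}$ and $c=f(x_0)$.

Put $X(s):=\|q\|_{H^2(B_s)}^2+|Du|(B_s)$. Let $3\le s<s+2\delta\le4$, let $\chi$ be a cutoff between $B_s$ and $B_{s+\delta}$, and let $\eta=\chi^2$. From (2),
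$$\int\eta\,d|Du|+\int\Delta q\,\Delta(\eta q)=\int\eta qf-\int u\,z\cdot\nabla\eta .$$
With (4) we obtain
$$X(s)\le\tfrac14X(s+\delta)+C\delta^{-4}\big(\|q\|^2_{H^1(B_{s+\delta})}+\|u\|_{L^1(B_{s+\delta})}+1\big).$$
Since $u=f+\Delta^2\operatorname{div}z$, mollification gives
$$\|u\|_{L^1(B)}\le\varepsilon|Du|(B^\varepsilon)+C\varepsilon^{-5}.$$
We insert this and (5), with $\varepsilon$ a small multiple of $\delta^4$. The result is $X(s)\le\frac12X(s+2\delta)+C\delta^{-24}$. The iteration lemma [9, Lemma 6.1] yields $X(3)\le C$.

Hence $\|q\|_{L^\infty(B_2)}+\|u\|_{L^1(B_2)}\le C$, because $n\le3$. If $\{u>s\}$ meets $B_1$ in positive measure, the density estimate gives $|\{u>s\}\cap B_2|\ge c$, and so $s\le C$. The same applies to $-u$. Thus $\Delta^2q=f-u$ is bounded in $B_1$, and elliptic regularity completes the proof. ∎

Now let $f\in C^\infty(D)$. We denote by $\mathcal R$ the union of all closed level hypersurfaces of $f$ in $D$ on which $\nabla f\ne0$. This set is open. On compact subsets of $\mathcal R$ and for small $\alpha$ we define

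$$v_0:=f,\qquad v_{k+1}:=f-\alpha\Delta^2\kappa(v_k).\tag6$$

By induction, $v_{k+1}-v_k=O(\alpha^{k+1})$ in every $C^m$ norm.

**Lemma 2.** *Let $D'\Subset\mathcal R$ and $k\in\mathbb N$. For small $\alpha>0$, every local solution satisfies*
$$\|q-\kappa(v_k)\|_{H^2(D')}^2+\big\|z-\nabla v_k/|\nabla v_k|\big\|_{L^2(D')}^2\le C\alpha^k,$$
*where $C$ depends neither on $\alpha$ nor on the solution.*

*Proof.* It suffices to work in a tubular neighbourhood $N\Subset\mathcal R$ of one closed level surface, on which $f=s_0$. Write $v=v_k$ and $z_v=\nabla v/|\nabla v|$, and set
$$\pi:=q-\kappa(v),\qquad\zeta:=z-z_v,\qquad\theta:=1-z\cdot z_v .$$
Then $\pi=-\operatorname{div}\zeta$, $|\zeta|^2\le2\theta$ and $\zeta\cdot\nabla v=-\theta|\nabla v|$. Moreover,
$$u-v=-\alpha\Delta^2\pi+(v_{k+1}-v_k).$$
Since $u$ is calibrated, we have for $0\le\eta\in C_c^1(N)$

$$\int(u-v)(\eta\pi-\zeta\cdot\nabla\eta)=\int\eta\,\big(d|Du|-z_v\cdot dDu\big)+\int\eta\theta|\nabla v|\ge\int\eta\theta|\nabla v|.\tag7$$

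For some $\sigma_0>0$ and all small $\alpha$, the sets $N_\sigma:=\{x\in N:|v-s_0|<\sigma\}$, $\sigma\le\sigma_0$, lie in a fixed compact subset of $N$. We may therefore take a cutoff of the form $\eta=\chi(v)^2$. This is where closedness of the level surface enters.

For this cutoff, $|\zeta\cdot\nabla\eta|\le C\theta$. We also have $|u-v|\le C\alpha^{1/6}$ by Lemma 1. Integration by parts bounds $\int\eta(v_{k+1}-v_k)\pi$ by $C\alpha^{k+1}$.

Let $Y(\sigma):=\int_{N_\sigma}\theta+\alpha\|\pi\|^2_{H^2(N_\sigma)}$ and fix $\sigma<\sigma'<\sigma''\le\sigma_0$. Then (7) and (4) give
$$Y(\sigma)\le C\alpha^{1/6}Y(\sigma')+C\alpha\|\pi\|_{H^2(N_{\sigma'})}\|\pi\|_{H^1(N_{\sigma'})}+C\alpha^{k+1}.$$
By (5) with $\varepsilon=\alpha^{1/6}$, we have $\alpha^{1/2}\|\pi\|_{H^1(N_{\sigma'})}\le C\alpha^{1/6}Y(\sigma'')^{1/2}$. Therefore
$$Y(\sigma)\le C\alpha^{1/6}Y(\sigma'')+C\alpha^{k+1}.$$
Lemma 1 gives $Y(\sigma_0)\le C\alpha^{-1}$. After $6(k+2)$ steps we arrive at $Y(\sigma_0/2)\le C\alpha^{k+1}$. ∎

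We say that local solutions $(u_j,q_j)$ *converge* to $(u,q)$ if

- $\alpha_j\to\alpha$, and $f_j\to f$ locally uniformly;
- $u_j\to u$ in $L^1_{loc}$, with locally uniform bounds;
- $q_j\to q$ in $C^{3,\gamma}_{loc}$ for all $\gamma<1$.

Every weak\* limit of the fields $z_j$ then calibrates $u$. A *closed interface* of $u$ is a compact component of the boundary of a level set, oriented by the inner normal.

**Lemma 3.** *Let $(u_j,q_j)$ converge to $(u,q)$, where a constant sequence is allowed, and let $\Gamma$ be a closed interface of $u$. Let $E_j$ be a level set of $u_j$, and let $x_j\in\partial E_j$ with $\operatorname{dist}(x_j,\Gamma)\to0$. Then the components of $\partial E_j$ through $x_j$ are closed for large $j$. They converge to $\Gamma$ in $C^3$, with the same orientation.*

*Proof.* Let $\Gamma\subset\partial E$. Along a subsequence, $E_j\to E'$, the sets $E$ and $E'$ are calibrated by the same field, and $\partial E'$ meets $\Gamma$. Let $x\in\Gamma\cap\partial E'$.

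Suppose that $x\notin\partial(E\cap E')$. Then $E\cap E'$ is empty near $x$. So $E\cup E'$ has density one at $x$, and by (F2) it fills a neighbourhood of $x$. There $1_E+1_{E'}=1$. Adding the equalities (1) for both sets gives $|D1_E|=0$ near $x$, which is false.

Hence $x\in\partial(E\cap E')$. We apply the strong maximum principle for the prescribed mean curvature equation to $E\cap E'\subset E$ and to $E\cap E'\subset E'$. It shows that $E=E'$ near $x$. By connectedness, $E=E'$ near all of $\Gamma$. The claim follows from (F2) and Schauder estimates. ∎

## 3 Reduction to a scalar multiplier

For $n=1$, the function $g=1-\bar\Phi/\alpha$ is nonnegative, vanishes where $\bar u$ increases, and satisfies $\alpha g^{(6)}=f'-\bar u'$. The same structure exists near every closed interface.

**Theorem 4.** *Let $\Gamma$ be a closed interface of a local solution with $f\in C^1$. Then a neighbourhood of $\Gamma$ is foliated by the closed level hypersurfaces $\Gamma_t$, $t\in I$, of a $C^3$ function $\tau$ with $\nabla\tau\ne0$ and $\Gamma_0=\Gamma$. There $u=U\circ\tau$ with $U$ nondecreasing, and some $g\in C^4(\bar I)$ satisfies*

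$$g\ge0,\qquad\operatorname{supp}U'\subset\{g=0\},\qquad\alpha g^{(6)}=a-bU'.\tag8$$

*Here, with continuous functions $a_0$ and $a_1$,*

$$b(t)=\int_{\Gamma_t}|\nabla\tau|^{-5},\qquad a(t)=\int_{\Gamma_t}|\nabla\tau|^{-7}\,\nabla\tau\cdot\nabla f+a_0(t)+a_1(t)U(t).\tag9$$

*If local solutions with $f_j\in C^1$ converge to $(u,q)$, then for large $j$ they have a representation $u_j=U_j\circ\tau_j$ with (8) and (9) on the same interval $I$. Moreover:*

*(i) $\tau_j\to\tau$ in $C^3$, $g_j\to g$ in $C^4$, and $a_{0,j}\to a_0$, $a_{1,j}\to a_1$ uniformly.*

*(ii) $\|\tau_j-\tau\|_\infty+\|g_j'''-g'''\|_{L^2(I)}\le C\|q_j-q\|_{H^2(T)}$, where $T$ is a fixed neighbourhood of $\Gamma$.*

*(iii) Near leaves around which $q\in C^{m+3,\gamma}$ and $f\in C^{m+1}$, we have $\tau\in C^{m+3}$ and $a_0,a_1,b\in C^m$. The bounds are uniform in $j$ if those for $q_j$ and $f_j$ are.*

*Proof.* **Step 1: the foliation.** The flow of a smooth transversal vector field gives smooth coordinates $(\xi,r)\in M\times(-r_0,r_0)$ on a neighbourhood $T$ of $\Gamma$. Here $M$ is a smooth closed hypersurface, and the level set is $\{r>w^0(\xi)\}$. Let $d\xi$ be a smooth probability measure on $M$, let $\omega\,d\xi\,dr$ be the volume element, and let $S(\xi,w,\nabla w)\,d\xi$ be the area element of a graph. Put
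$$F(w):=\int_M\Big(S(\xi,w,\nabla w)+\int_0^{w(\xi)}q\omega\,dr\Big)d\xi .$$
Take $\eta=1$ near all graphs under consideration in (1). This shows that the total defect of $\{r>w\}$ is $F(w)+c$, with $c$ independent of $w$. So $w^0$ is a local minimizer of $F$, and the elliptic operator $L=F''(w^0)$ is nonnegative.

The kernel of $L$ is trivial or spanned by a positive function. Hence $L$ is $H^1$-coercive on functions of mean zero, and
$$(\varphi,\lambda)\mapsto\Big(L\varphi-\lambda,\int_M\varphi\Big)$$
is an isomorphism from $C^{2,\beta}\times\mathbb R$ to $C^{0,\beta}\times\mathbb R$. We fix $\beta=1/4$. Since $q\in C^{3,\gamma}$ with $\gamma>\beta$, the map $F':C^{2,\beta}\to C^{0,\beta}$ is of class $C^3$. The implicit function theorem gives a locally unique $C^3$ curve $(w(t),\lambda(t))$ with

$$F'(w(t))=\lambda(t)\in\mathbb R,\qquad\int_M(w(t)-w^0)\,d\xi=t.\tag{10}$$

Write $w_i=\partial_t^iw$. At $t=0$ we have $Lw_1=\lambda'$ and $\int w_1=1$. If $L$ has a kernel, then $\lambda'=0$ and $w_1>0$. Otherwise $\lambda'=(Lw_1,w_1)>0$, and $w_1>0$ by the maximum principle. So the graphs $\Gamma_t$ of $w(t)$ form a foliation for small $|t|$. By Schauder estimates, $w$ is jointly $C^3$ in $(t,\xi)$, and hence $\tau\in C^3$. We define $g(t):=F(w(t))+c\ge0$.

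**Step 2: $u$ is a function of $\tau$.** Consider a boundary component of a level set which comes close enough to $\Gamma$. By Lemma 3 and the uniqueness in (10), it is a leaf $\Gamma_t$, and the level set lies on the side of increasing $\tau$. Since the level set is calibrated, $g(t)=0$.

After shrinking $I$, each level set thus has at most one boundary leaf. So $u=U\circ\tau$ with $U$ nondecreasing and $\operatorname{supp}U'\subset\{g=0\}$. Lemma 3 gives the same for $u_j$, on an interval independent of $j$.

**Step 3: a differentiation formula.** Let $\nu=\nabla\tau/|\nabla\tau|$, and let $B$ be a field of 3-tensors of class $C^i$, $i\in\{1,2\}$. We claim that for almost every $t$

$$\frac d{dt}\int_{\Gamma_t}B:D^3q=\int_{\Gamma_t}\frac{B[\nu,\nu,\nu]}{|\nabla\tau|}\,\Delta^2q+\int_{\Gamma_t}\tilde B:D^3q,\tag{11}$$

where $\tilde B\in C^{i-1}$ is built from $B$, $\nabla B$, $\nabla\tau$ and $D^2\tau$.

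By approximation in $W^{4,2}\cap C^3$ we may take $q$ smooth. We have $\frac d{dt}\int_{\Gamma_t}h=\int_{\Gamma_t}\operatorname{div}(h\nu)/|\nabla\tau|$. For $h=B:D^3q$, the fourth order part of the integrand has the symbol $P(X)=B[X,X,X](\nu\cdot X)/|\nabla\tau|$.

The polynomial $P(X)-P(\nu)|X|^4$ vanishes on the line $\mathbb R\nu$. So it equals $\sum_l(X_l-(X\cdot\nu)\nu_l)P_l(X)$ with cubic forms $P_l$. The corresponding terms are tangential derivatives of third derivatives of $q$. Integrating them by parts on the closed surface $\Gamma_t$ proves (11).

**Step 4: the equation.** We differentiate (10) and use $\int w_1=1$ and $\int w_2=0$. This gives $g'=\lambda\in C^3$ and

$$g''=F''[w_1^2],\qquad g'''=F'''[w_1^3],\qquad g^{(4)}=F^{(4)}[w_1^4]-3F''[w_2^2],\tag{12}$$

where powers denote repeated arguments. The third derivative of (10), tested with $w_2$, reads
$$F''[w_3,w_2]=-F^{(4)}[w_1^3,w_2]-3F'''[w_1,w_2^2].$$
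Hence

$$\frac d{dt}F''[w_2^2]=-2F^{(4)}[w_1^3,w_2]-5F'''[w_1,w_2^2].\tag{13}$$

Let $\mathcal K$ be the class of functions $K_0(t)+\int_{\Gamma_t}B:D^3q$ with $K_0\in C^1$ and $B\in C^1$. The right-hand side of (13) does not contain $w_3$, so it belongs to $\mathcal K$.

The term $F^{(4)}[w_1^4]$ has three parts. The area part is $C^2$ in $t$. The part with at most two derivatives of $q$ has its $t$-derivative in $\mathcal K$. The remaining part is $\int_{\Gamma_t}B:D^3q$ with
$$B=(e\cdot\nu)\,w_1^4\,e\otimes e\otimes e\in C^2,$$
where $e=\partial_r$ and we used $\omega=(e\cdot\nu)S$. The normal velocity of the leaves is $w_1\,e\cdot\nu=|\nabla\tau|^{-1}$, so $B[\nu,\nu,\nu]=|\nabla\tau|^{-4}$.

By (11) and $\alpha\Delta^2q=f-u$, we conclude that
$$\alpha g^{(5)}(t)=\int_{\Gamma_t}|\nabla\tau|^{-5}f-b(t)U(t)+\alpha K(t),\qquad K\in\mathcal K .$$
We differentiate once more and apply (11) to $K$. This yields (8) and (9). The functions $a_0$ and $a_1$ involve no derivative of $f$ and at most three derivatives of $q$.

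**Step 5: dependence on the solution.** We solve (10) for $q_j$ in the same coordinates. Statements (i) and (iii) follow from the implicit function theorem with parameter $q$, from Schauder estimates, and from the formulas above. The constants $c_j$ tend to $-F(w^0)$, because every weak\* limit of $z_j$ calibrates $u$.

For (ii) let $d_j=\|q_j-q\|_{H^2(T)}$. Since $H^2\subset C^{0,1/2}$, equation (10) gives $\|w^j(t)-w(t)\|_{C^{2,\beta}}\le Cd_j$. Next subtract the equations for $w_1^j$ and $w_1$, and test with their difference, which has mean zero. Coercivity and the trace theorem for $\nabla(q_j-q)$ give $\|w_1^j-w_1\|_{H^1(M)}\le Cd_j$. Now (12) implies
$$|g_j'''(t)-g'''(t)|\le Cd_j+C\int_{\Gamma_t}|D^2(q_j-q)|.$$
Squaring and integrating over $t$ proves (ii). ∎

### 3.1 The scalar obstacle problem

For $\alpha>0$, system (8) has the form

$$g\ge0,\qquad g^{(6)}=A-\mu,\qquad\mu\ge0,\qquad\operatorname{supp}\mu\subset\{g=0\},\tag{14}$$

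with $A=a/\alpha$ and $\mu=bU'/\alpha$. Throughout, $A$ is bounded and is continuous except at atoms of $\mu$. Note that (14) is invariant under $t\mapsto-t$.

**Lemma 5.** *Let $A\ge c>0$ on an interval $I$. If $\int_I(|g'''|^2+g)$ is smaller than a constant depending only on $c$ and $|I|$, then $g=0$ on the middle half of $I$.*

*Proof.* Let $\mathcal E(s)$ be this integral over the concentric interval of length $s|I|$, where $\frac12\le s\le1$. We test (14) with $\chi^2g$, where $\chi$ is a cutoff. This gives
$$\mathcal E(s)\le C(s'-s)^{-3}\mathcal E(s')^{1/2}\|g\|_{H^2}\qquad(s<s'),$$
with the norm taken over the larger interval. The Gagliardo–Nirenberg inequality gives
$$\|g\|_{H^2}\le C\|g'''\|_{L^2}^{5/7}\|g\|_{L^1}^{2/7}+C\|g\|_{L^1}\le C\mathcal E(s')^{9/14}.$$
Hence $\mathcal E(s)\le C(s'-s)^{-3}\mathcal E(s')^{8/7}$. By [9, Lemma 7.1], $\mathcal E(\frac12)=0$ if $\mathcal E(1)$ is small. ∎

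**Lemma 6.** *Let $0$ be an accumulation point of zeros of $g$. Then $\mu\{0\}=0$, and $g,\dots,g^{(5)}$ vanish at $0$. If $A(0)>0$, exactly one of the following holds on some interval $(0,\varepsilon)$:*

*(Z) $g=0$.*

*(R) $g>0$. In this case $g(t)=\frac1{120}\int_0^t(t-s)^5A(s)\,ds$ for as long as $A$ stays positive.*

*(C) The zeros of $g$ form a sequence $t_k\downarrow0$ with $g''(t_k)>0$ and $\mu\{t_k\}>0$. Both $t_{k+1}/t_k$ and $\mu\{t_{k+1}\}/\mu\{t_k\}$ tend to $\rho$.*

*Proof.* For the first claim we may assume that the zeros accumulate from the left. By Rolle's theorem, so do zeros of $g',\dots,g^{(4)}$. Since $g^{(5)}\in BV$, it follows that $g^{(5)}(0-)=0$. Then $g^{(5)}(0+)=-\mu\{0\}$, and $g\ge0$ forces $\mu\{0\}=0$. The formula in (R) follows by integration.

Suppose now that neither (Z) nor (R) holds. For a small zero $t>0$, multiplication of (14) by $g$ gives
$$\int_0^t\big(|g'''|^2+Ag\big)=g''(t)g'''(t).$$
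The left-hand side is positive, so $g''(t)>0$. The small positive zeros are therefore isolated and form a sequence $t_k\downarrow0$.

We next write down Robbins' profile. Put $C_1=4\rho^2/\sqrt6$, $C_2=\rho^4$ and
$$P(x)=x^2(1-x)^4+C_1x^3(1-x)^3+C_2x^4(1-x)^2 .$$
Its Taylor coefficients of orders $2,3,4,5$ are
$$\begin{aligned}
&\text{at }0:&&1,&&C_1-4,&&6-3C_1+C_2,&&-4+3C_1-2C_2,\\
&\text{at }1:&&C_2,&&4C_2-C_1,&&6C_2-3C_1+1,&&4C_2-3C_1+2 .
\end{aligned}$$
From $\rho+\rho^{-1}=1+\sqrt6$ we get $P^{(i)}(1)=\rho^{6-i}P^{(i)}(0)$ for $i\le4$. Since $C_1<\frac23$, we also have $P^{(5)}(1)>0>P^{(5)}(0)$. The constant $P^{(6)}$ is positive.

Define $G=P/P^{(6)}$ on $[0,1]$. Extend it by $G(1+\rho x)=\rho^6G(x)$ up to $x_\infty=1/(1-\rho)$, and by zero beyond. Then $G$ solves (14) on $(0,\infty)$ with $A=1$. Its measure $\mu_G$ has an atom at the first positive zero $x=1$, and equals $dx$ beyond $x_\infty$.

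Now let
$$G_k(x):=\frac{g(t_k-\ell_kx)}{A(0)\,\ell_k^6},\qquad0\le x\le t_k/\ell_k,$$
extended by zero, where $\ell_k$ is determined by $G_k''(0)=G''(0)$. This function solves (14) with some $(A_k,\mu_k)$, where we take $A_k=1$ on the extension. Then $\varepsilon_k:=\sup|A_k-1|\to0$.

The difference $H=G_k-G$ has bounded support, and $H=H'=H''=0$ at $0$. Testing the difference of the equations with $H$ gives
$$\int|H'''|^2+\int G\,d\mu_k+\int G_k\,d\mu_G\le\varepsilon_k\int|H| .$$
The third term is at least $\int_{x_\infty}^\infty|H|$. Poincaré's inequality on $(0,x_\infty)$ therefore yields $\|H'''\|_{L^2}\le C\varepsilon_k$.

So $G_k\to G$ in $C^2_{loc}([0,\infty))$, and $\mu_k\to\mu_G$ weakly\* on $(0,\infty)$. We have $G''(0)>0$, $G''(1)>0$ and $\mu_G\{1\}>0$. Hence the first positive zero of $G_k$ tends to $1$ and is the only zero near $1$. In the original variables,
$$\frac{t_k-t_{k+1}}{\ell_k}\to1,\qquad\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^4\to\frac{G''(1)}{G''(0)}=\rho^4,\qquad\frac{\mu\{t_{k+1}\}}{A(0)\ell_k}\to\mu_G\{1\}.$$
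These limits imply (C). ∎

We call $t_0$ a *chattering point* of $g$ if $A(t_0)>0$, with (Z) on one side of $t_0$ and (C) on the other. In the setting of Theorem 4, $u$ then chatters at $\Gamma_{t_0}$, since $U'=a/b$ on the side (Z).

Conversely, suppose that $u$ chatters at $\Gamma$. Then $\Gamma$ is a limit of ramp surfaces and hence a closed interface. In Theorem 4 we have $g=0$ and $a=bU'\ge c>0$ on one side of $0$. On the other side, the accumulating jumps exclude (Z) and (R). So $0$ is a chattering point.

**Lemma 7.** *(a) Let $A\ge c>0$ on $[t',t'']$. Suppose that $g=0$ near $t'$, and that $g(t'')=0<g''(t'')$. Then $g$ has a chattering point in $(t',t'')$.*

*(b) Let solutions $g_j$ of (14), with uniformly bounded $A_j$, converge in $C^2$ to a solution $g$. If $\mu\{t_*\}>0$ and $g''(t_*)>0$, then for large $j$ there are points $t_j\to t_*$ with $g_j(t_j)=0<g_j''(t_j)$.*

*Proof.* (a) Apply Lemma 6 at the right end of the interval of zeros containing $t'$. Case (Z) is excluded by the choice of this point, and (R) by $g(t'')=0$.

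(b) Otherwise $g_j^{(6)}=A_j$ in a fixed neighbourhood of $t_*$, along a subsequence. Then $g^{(6)}$ would be bounded there. ∎

**Lemma 8.** *Let local solutions with $\alpha_j>0$ converge to $(u,q)$, and let $f_j\to f$ in $C^1_{loc}$.*

*(a) If $\Gamma$ is a ramp surface of $u$, then for large $j$ we have $g_j=0$ near $0$, and $u_j\to u$ in $C^1$ on a fixed neighbourhood of $\Gamma$. The limit $\alpha=0$ is allowed.*

*(b) If $\alpha>0$ and $u$ chatters at $\Gamma$, then for large $j$ the function $u_j$ chatters at a nearby hypersurface.*

*Proof.* (a) Near $0$ we have $g=0$ and $a=bU'>0$. The monotone functions $U_j$ converge to the continuous function $U$, hence uniformly near $0$. So $a_j\to a$ uniformly, and $a_j/\alpha_j\ge c>0$. Since $g_j\to0$ in $C^4$, Lemma 5 gives $g_j=0$ on a fixed interval. There $U_j'=a_j/b_j$. Thus $U_j$ is continuous, so is $a_j$, and $U_j\to U$ in $C^1$.

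(b) Since $U$ is continuous at $0$ and the $U_j$ are monotone, $a_j\ge c>0$ on a fixed interval around $0$. On the side (Z), Lemma 5 gives an interval on which $g_j=0$. On the side (C), Lemma 7(b) gives a zero of $g_j$ with $g_j''>0$. Now apply Lemma 7(a). ∎

## 4 Structure of the optimal control

### 4.1 Smoothness near closed level surfaces

**Theorem 9.** *Let $y_d\in L^2(\Omega)$, and let $f=-\Delta y_d$ be $C^\infty$ in an open set $D\subset\Omega$. Let $K$ be a compact subset of the union $\mathcal R$ of the closed level hypersurfaces of $f$ in $D$ on which $\nabla f\ne0$. Then for all small $\alpha$ the control $\bar u_\alpha$ is $C^\infty$ near $K$, and each point of $K$ lies on a ramp surface. For all $k$ and $m$, with $v_k$ from (6),*
$$\|\bar u_\alpha-v_k\|_{C^m(K)}=O(\alpha^{k+1})\qquad(\alpha\to0).$$
*The same holds uniformly for all local solutions with data $(f,\alpha)$ in $D$.*

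*Proof.* Consider any sequence of local solutions with $\alpha\to0$. By Lemma 1(b), $u\to f$ locally uniformly, and $q=O(\alpha^{-1})$ in $C^{3,\gamma}_{loc}$ for every $\gamma<1$. We interpolate this bound with Lemma 2, taking $k$ large. It follows that $q\to\kappa(f)$ in $C^{3,\gamma}_{loc}(\mathcal R)$ for every $\gamma<1$.

So the solutions converge in $\mathcal R$ to $(f,\kappa(f))$, for which every level surface in $\mathcal R$ is a ramp surface. By Lemma 8(a) and a covering argument, $u\to f$ in $C^1$ near $K$. Locally,

$$u=U\circ\tau,\qquad bU'=\int_{\Gamma_t}|\nabla\tau|^{-7}\nabla\tau\cdot\nabla f+a_0+a_1U.\tag{15}$$

Suppose that $q\in C^{m+3,\gamma}$ for all $\gamma<1$. Then Theorem 4(iii) and (15) give $u\in C^{m+1}$, and $\alpha\Delta^2q=f-u$ gives $q\in C^{m+4,\gamma}$. Hence $u$ is smooth.

The same induction gives uniform bounds. If $q$ is bounded in $C^{m+3,\gamma}_{loc}(\mathcal R)$ for all $\gamma<1$, then $u$ is bounded in $C^{m+1}_{loc}$, and $q=O(\alpha^{-1})$ in $C^{m+4,\gamma}_{loc}$ for all $\gamma<1$. Interpolation with Lemma 2 removes the factor $\alpha^{-1}$.

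Thus, for each $l$, the difference $q-\kappa(v_l)$ is bounded in every $C^m$ and is $O(\alpha^{l/2})$ in $L^2$. It is therefore $O(\alpha^{l/4})$ in every $C^m$. Finally,
$$u-v_k=-\alpha\Delta^2\big(q-\kappa(v_l)\big)+(v_{l+1}-v_k),$$
and the choice $l\ge4k$ proves the estimate. ∎

The condition $\nabla f\neq0$ is needed on the whole level surface, and not only near the point under consideration.

**Proposition 10.** *Let $n=2$ and $f\in C^\infty(D)$. Let $\Sigma\subset D$ be a compact component of a level set of $f$ which contains critical points, all of them nondegenerate saddles. For every $x\in\Sigma$, every $\varepsilon>0$ and all small $\alpha$, the control $\bar u_\alpha$ is constant on a nonempty open subset of $B_\varepsilon(x)$.*

*Proof.* We may assume $\nabla f(x)\ne0$. For small $\sigma$, let $W$ be the component of $\{|f-f(x)|\le\sigma\}$ containing $\Sigma$. It is a compact planar surface of negative Euler characteristic. So it has at least three boundary curves, and no two of them are homotopic in $W$. Two of them are joined by an arc in $W\cap B_\varepsilon(x)$. By Theorem 9 we may replace the boundary curves by nearby ramp curves of $\bar u_\alpha$.

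Suppose the claim fails. Then the arc lies in $\operatorname{supp}D\bar u_\alpha$. By (F2), each of its points lies on the boundary of a level set. By Lemma 3, the corresponding boundary component is a closed curve in $W$ which depends continuously on the point. This gives a homotopy between two boundary curves, a contradiction. ∎

### 4.2 Chattering is generic

For $n\geq2$ let $\mathcal O_\alpha$ be the set of all $y_d\in C^3(\bar\Omega)$ whose optimal control has a ramp surface enclosing a region compactly contained in $\Omega$. For $n=1$ we only require a ramp point.

**Theorem 11.** *For every $\alpha>0$ the set $\mathcal O_\alpha$ is open in $C^3(\bar\Omega)$. Those of its elements for which the optimal control chatters form an open and dense subset of $\mathcal O_\alpha$. If $y_d\in C^\infty(\bar\Omega)$ and $\Delta y_d$ has a strict local extremum in $\Omega$, then $y_d\in\mathcal O_\alpha$ for all small $\alpha$.*

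*Proof.* For the last claim, Sard's theorem gives a closed regular level hypersurface in a small ball around the extremum, and Theorem 9 applies.

For two desired states, the optimality conditions give $(\tilde q-q,\tilde u-\bar u)_{L^2}\ge0$. Since $\alpha\Delta q=\bar y-y_d$, this implies

$$\alpha\|\Delta(\tilde q-q)\|_{L^2(\Omega)}\le\|\tilde y_d-y_d\|_{L^2(\Omega)}.\tag{16}$$

By (16) and Lemma 1(a), the solutions converge whenever the desired states converge in $L^2$ and their Laplacians converge uniformly. Both openness statements now follow from Lemma 8. It remains to prove density. Let $y_d\in\mathcal O_\alpha$.

**Step 1: the end of a ramp.** After a change of sign, $\bar u$ increases towards the enclosed region. We move the ramp surface inwards along $\nabla\bar u/|\nabla\bar u|^2$ for as long as it remains a ramp surface. The levels increase to some $s_*$, which is finite by Lemma 1.

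By (F2) and Lemma 3, the surfaces converge to a closed interface $\Gamma\subset\partial\{\bar u\ge s_*\}$. By maximality, $\Gamma$ is not a ramp surface. For $n=1$ the ramp also ends inside $\Omega$, because $|z|=1$ on it and $z=0$ on $\partial\Omega$.

We apply Theorem 4 at $\Gamma$. To the left of $0$ we have $g=0$ and $a>0$. If $a(0)>0$, then (Z) cannot hold on the right, since $\Gamma$ is not a ramp surface. In case (C) there is nothing to prove. Two cases remain:

- Case I: $a(0)>0$, and (R) holds on the right. We put $t_1=0$.
- Case II: $a(0)=0$. We choose $t_1<0$ close to $0$, so that $a(t_1)>0$ is as small as we like.

Fix $\varepsilon>0$ such that, on a neighbourhood of $[t_1-\varepsilon,t_1+\varepsilon]$, the function $U$ is continuous and $|a/a(t_1)-1|\le\frac14$. In Case II we also require $g=0$ there.

**Step 2: the perturbation.** For $\psi\in C_c^\infty(\mathbb R)$ and small $\delta>0$ let
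$$y_d^\delta:=y_d-\frac{a(t_1)}{c_1}\,\delta^3\,\psi\Big(\frac{\tau-t_1}\delta\Big),\qquad c_1:=\int_{\Gamma_{t_1}}|\nabla\tau|^{-3}.$$
Then
$$\limsup_{\delta\to0}\|y_d^\delta-y_d\|_{C^3}\le C\,a(t_1)\|\psi'''\|_\infty .$$
In Case I we shall take $\psi$ arbitrarily small. In Case II, $\psi$ is fixed and $a(t_1)$ is arbitrarily small. So it suffices to show that the optimal control for $y_d^\delta$ chatters when $\delta$ is small. Suppose that this fails along a sequence $\delta\to0$.

We have $f^\delta=f+O(\delta)$ and
$$\nabla f^\delta=\nabla f+\frac{a(t_1)}{c_1}\,\psi'''\Big(\frac{\tau-t_1}\delta\Big)|\nabla\tau|^2\nabla\tau+O(\delta).$$
Moreover $\|y_d^\delta-y_d\|_{L^2}=O(\delta^{7/2})$. So the solutions converge, and (16) and Theorem 4(ii) give
$$\|\tau^\delta-\tau\|_\infty+\|(g^\delta-g)'''\|_{L^2}=O(\delta^{7/2}).$$
In particular the leaves move by $o(\delta)$.

For $|x|\le\varepsilon/\delta$ put
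$$G_\delta(x):=\frac{\alpha\,g^\delta(t_1+\delta x)}{a(t_1)\delta^6},\qquad G^0_\delta(x):=\frac{\alpha\,g(t_1+\delta x)}{a(t_1)\delta^6}.$$
Then $G_\delta$ solves (14) with a coefficient $A_\delta$. By (9) and the estimates above,

$$A_\delta(x)=\frac{a(t_1+\delta x)}{a(t_1)}+\psi'''(x)+o(1)\ \text{ uniformly},\qquad\|(G_\delta-G_\delta^0)'''\|_{L^2}\le C.\tag{17}$$

By Lemma 5, applied to $g^\delta$, the function $G_\delta$ vanishes near $-\varepsilon/(2\delta)$. Let $x_\delta$ be the right end of this interval of zeros.

**Step 3: Case I.** Choose $\psi$ equal to a nonzero constant near $0$, with $|\psi'''|\le\frac14$. Then $A_\delta\ge\frac14$, and $(G^0_\delta)'''\to x_+^3/6$ locally uniformly. The $L^2$ bound in (17) shows that $x_\delta$ is bounded above.

As there is no chattering, (R) holds at $x_\delta$. So
$$G_\delta'''(x)=\tfrac12\int_{x_\delta}^x(x-s)^2A_\delta(s)\,ds\qquad(x>x_\delta).$$
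By (17) again, $x_\delta$ is bounded below, and we may assume $x_\delta\to x_0$. By Fatou's lemma, the function
$$\tfrac12\int_{x_0}^x(x-s)^2\big(1+\psi'''(s)\big)\,ds-\tfrac16x_+^3$$
belongs to $L^2(x_0,\infty)$. For large $x$ it is a polynomial in $x-x_0$, which must therefore vanish. Its quadratic and constant coefficients give
$$x_0+\psi''(x_0)=0,\qquad\tfrac16x_0^3+\psi(x_0)=0 .$$
The function $x+\psi''(x)$ is strictly increasing and vanishes at $0$. So $x_0=0$, and then $\psi(0)=0$. This contradicts the choice of $\psi$.

**Step 4: Case II.** Choose $\psi$ such that $A:=1+\psi'''$ is negative on $(-1,1)$ and positive outside $[-1,1]$. This is possible, because the three moment conditions on $\psi'''$ can be met by a small correction supported on a long, distant interval.

Here $G_\delta^0=0$, and $G_\delta$ also vanishes near $\varepsilon/(2\delta)$. If $x_\delta\to-\infty$, then (R) holds at $x_\delta$. This gives $G_\delta'''\ge(x-x_\delta)^3/12$ between $x_\delta$ and $\operatorname{supp}\psi$, which contradicts (17). The same argument applies on the right.

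So the $G_\delta$ are supported in a fixed interval and are bounded in $H^3$. A subsequence converges in $C^2$ to a compactly supported solution $G$ of (14) with coefficient $A$.

Since $\mu\ge0$, the function $G$ vanishes on no subinterval of $(-1,1)$. Let $[x_-,x_+]\supset[-1,1]$ be the convex hull of its support. By Lemma 6, $G,\dots,G^{(5)}$ vanish at $x_\pm$. If $x_-=-1$, then $G^{(6)}\le A<0$ would make $G$ negative. Hence $x_-<-1$, and likewise $x_+>1$.

Suppose that (C) holds for $G$ at $x_-$. Then Lemma 7(b) gives zeros of $G_\delta$ with $G_\delta''>0$ which converge to a point of $(x_-,-1)$. Lemma 7(a) then gives a chattering point of $G_\delta$, which we have excluded. So (R) holds at $x_-$, and likewise at $x_+$. Thus $G>0$ on $(x_-,-1]$ and on $[1,x_+)$.

Let $x_1$ be the first zero of $G$ after $x_-$, so that $G^{(6)}=A$ on $(x_-,x_1)$.

- If $x_1<1$, then $G$ has a sixfold zero at $x_-$ and a double zero at $x_1$. By Rolle's theorem, $A$ has two zeros in $(x_-,x_1)$. But it has only one.
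- Otherwise $x_1=x_+$ is a second sixfold zero, and $A$ has six zeros. But it has only two.

This contradiction completes the proof. ∎

### 4.3 Chattering for all small parameters

**Theorem 12.** *There is a constant $\varepsilon_n>0$ with the following property. Let $y_d\in L^2(\Omega)$, and let $f=-\Delta y_d$ be $C^2$ near $x_0\in\Omega$. Suppose that $\nabla f(x_0)=0$, and that $|D^2f(x_0)-\lambda\,\mathrm{Id}|\le\varepsilon_n|\lambda|$ for some $\lambda\ne0$. Then for all small $\alpha$ the control $\bar u_\alpha$ chatters at a hypersurface within distance $O(\alpha^{1/7})$ of $x_0$.*

*Proof.* We may assume $\lambda<0$. We rescale by (3) with $\ell=(\alpha/|\lambda|)^{1/7}$, $h=|\lambda|\ell^2$ and $c=f(x_0)$, which turns $\alpha$ into $1$.

We show below that there is at most one pair $(u,q)$ belonging to a local solution in $\mathbb R^n$ with data $(-|x|^2/2,\,1)$, and that such a $u$ chatters. This suffices. Indeed, if the theorem failed, there would be rescaled solutions whose data converge to $-|x|^2/2$ in $C^1_{loc}(\mathbb R^n)$, and which do not chatter in larger and larger balls. By Lemma 1(a), a subsequence converges to a solution in $\mathbb R^n$. This contradicts Lemma 8(b).

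**Step 1: uniqueness.** Rescaling with $\ell=L$ and $h=L^2$ preserves $-|x|^2/2$ and replaces $\alpha=1$ by $L^{-7}$. Consider two solutions on the annulus $L<|x|<2L$. By Lemma 2, the differences $\pi=q_1-q_2$ in $H^2$ and $\zeta=z_1-z_2$ in $L^2$ decay faster than any power of $L$. By Lemma 1(b), $|u_1-u_2|\le CL^2$ there.

From (1) and the calibration of both solutions,
$$\int(u_1-u_2)(\eta\pi-\zeta\cdot\nabla\eta)\ge0 .$$
We insert $u_1-u_2=-\Delta^2\pi$, take a cutoff between $B_L$ and $B_{2L}$, and let $L\to\infty$. This gives $\Delta\pi=0$. So $u_1=u_2$, and the decay gives $\pi=0$.

**Step 2: the outer ramp.** By uniqueness, $u$ and $q$ are functions of $r=|x|$. After averaging over $O(n)$ we have $z=-Z(r)x/r$, where
$$(r^{n-1}Z)'=r^{n-1}q,\qquad Z(0+)=0,\qquad|Z|\le1,\qquad|u'|=-Zu' .$$
Theorem 9, rescaled as in Step 1, shows that $u'<0$ for large $r$. Hence $R:=\inf\{r:Z=1\text{ on }[r,\infty)\}$ is finite and positive. For $r>R$ we have $q=(n-1)/r$ and
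$$u=\varphi(r):=-\tfrac12r^2-k_nr^{-5},\qquad k_1=k_3=0,\quad k_2=9 .$$
The function $\varphi$ is strictly concave on $(0,\infty)$. Being nonincreasing on $(R,\infty)$, it is strictly decreasing there.

So the sphere $r=R$ (the point $R$ if $n=1$) is a closed interface. In radial coordinates the leaves of Theorem 4 are spheres, and $g$ is a positive multiple of $r^{n-1}(1-Z)$. By Lemma 6, $u$ is continuous at $R$.

The function $e:=q-(n-1)/r$ is $C^3$ for $r>0$ and vanishes for $r\ge R$. It satisfies

$$\Delta^2e=\varphi-u,\qquad r^{n-1}\big(1-Z(r)\big)=\int_r^Rs^{n-1}e(s)\,ds.\tag{18}$$

Suppose that $\varphi'(R)=0$. Then $\varphi<\varphi(R)\le u$ just to the left of $R$. Four integrations give $e<0$ there, and (18) gives $Z>1$, which is impossible. So $\varphi'(R)<0$, which means $a(0)>0$.

**Step 3: exclusion of (R).** Case (Z) on the inner side contradicts the definition of $R$. Suppose that (R) holds. Let $(r_1,R)$ be the maximal interval in $(0,R)$ ending at $R$ on which $|Z|<1$. On it, $u=\varphi(R)$.

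Assume first that $r_1>0$ and $Z(r_1)=1$. Then $Z'(r_1)=0$, so $e(r_1)=0$. By (18), $e$ has a further zero in $(r_1,R)$. The functions $e$, $e'$, $\Delta e$ and $(\Delta e)'$ vanish at $R$. So Rolle's theorem gives two zeros of $\Delta^2e=\varphi-\varphi(R)$ in $(r_1,R)$. Together with the zero at $R$, this contradicts strict concavity.

It remains to exclude $r_1=0$ and $Z(r_1)=-1$. On $(r_1,R)$ we have
$$\Delta^2q=\tfrac12(R^2-r^2)+k_nR^{-5}>0 .$$
At $R$ we have $q\ge0$, $q'\le0$, $\Delta q=(n-1)(3-n)R^{-3}\ge0$ and $(\Delta q)'\le0$. Integrating inwards, we find that $r^{n-1}(\Delta q)'$ has a negative limit at $r_1$. This excludes $r_1=0$, because $q$ is radial and $C^3$.

Three more integrations give $q(r_1)>0$. But $Z(r_1)=-1$ implies $Z'(r_1)=0$ and $q(r_1)=-(n-1)/r_1\le0$.

Hence (C) holds, and $u$ chatters at $r=R$. ∎

## 5 Consequences for numerical methods

We return to $\Omega=(0,1)$, the setting of [10, 11], with the Laplacian as state operator.

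**Corollary 13.** *Let $y_d\in C^\infty([0,1])$ not be a polynomial of degree at most two. For each sufficiently small $\alpha$, the adjoint state vanishes on an interval. Moreover, there is $c=c(\alpha,y_d)>0$ such that every step function $u$ with at most $N\ge1$ jumps satisfies*
$$\|u-\bar u\|_{L^1(\Omega)}\ge cN^{-1},\qquad J(u)-J(\bar u)\ge cN^{-6}.$$

*Proof.* By Theorem 9 there is an interval on which $\bar u$ is smooth with $|\bar u'|\ge c$. There $|\bar\Phi|=\alpha$, and so $\bar p=0$.

Divide this interval into $2N$ equal parts. On at least $N$ of them, $u$ is constant. Each such part contributes at least $cN^{-2}$ to the $L^1$ error. It also contributes at least $cN^{-7}$ to $\|y-\bar y\|_{L^2}^2$, because $(y-\bar y)'''=\bar u'$ has one sign and modulus at least $c$ there. Finally, optimality gives $J(u)-J(\bar u)\ge\frac12\|y-\bar y\|^2_{L^2}$. ∎

So the structural assumptions of [10, 11] fail for every such desired state once $\alpha$ is small. In this regime, no method that returns step functions with $O(h^{-1})$ jumps can do better than order $h$ in $L^1$. No method that adds one jump per iteration, such as that of [17], can converge linearly.

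As an example, take $y_d(x)=(1-\cos2\pi x)/(2\pi^2)$, the second test problem of [10, 11]. Here $f=-2\cos2\pi x$ has a nondegenerate maximum at $x=\frac12$. By Theorem 12, the optimal control has infinitely many jumps for all sufficiently small $\alpha$. Our proof gives no numerical threshold, so it says nothing about the value $\alpha=10^{-5}$ used in those computations.

For $n=2,3$, Theorem 9 rules out piecewise constant optimal controls for small $\alpha$ whenever $y_d$ is smooth and $\Delta y_d$ has a strict interior local extremum. For piecewise constant approximations of related problems see [14], and for second order conditions that correspond to structural assumptions in measure spaces see [18]. An error analysis for smooth data and small $\alpha$ has to allow for ramps and, by Theorem 11, for chattering.
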